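\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Critical parameters for the boundary control of the linear biharmonic Schr\"odinger equation in several dimensions:\\ generic absence and non-round convex examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $i\partial_ty=-\Delta^2y+\gamma\Delta y$ on a smooth bounded domain of $\R^d$, $d\ge2$, with hinged boundary conditions and one boundary control, acting on $\Delta y$. On an interval, controllability is known to fail for infinitely many critical values of $\gamma$, and the same happens on balls. We prove that a generic smooth domain has no critical value, and neither has a non-circular ellipse. On these domains the equation is exactly controllable, for every $\gamma$ and in every time, from any open part of the boundary which observes the wave equation. Our main result is that balls are nevertheless not the only convex exceptions. We construct non-circular planar domains, with analytic boundary and curvature arbitrarily close to $1$, on which, for some $\gamma<0$, controllability fails even from the whole boundary. They yield strictly convex analytic examples other than balls in dimensions $4$, $6$, $8$, $10$ and $14$. The construction rests on a near resonance between non-radial modes of the disc and needs no computer assistance.
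\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification}. 93B05, 93B07, 35N25, 35P05, 35R35.\\
{\it Key words and phrases}. Biharmonic Schr\"odinger equation, boundary control, critical parameters, overdetermined eigenvalue problems.

\section{Introduction and main results}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$. Let $\Sigma$ be a nonempty open subset of $\partial\Omega$. This paper is concerned with the control system
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\Delta^2y+\gamma\Delta y&\text{in }(0,T)\times\Omega,\\
y=0,\quad \Delta y=f\mathbf 1_\Sigma&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\gamma\in\R$. We call it exactly controllable in time $T$ if every $y_0\in H^{-1}(\Omega)$ can be steered to $y(T)=0$ by some $f\in L^2((0,T)\times\Sigma)$. The equation is the linear part of the model of Karpman and Shagalov \cite{KS} for beams subject to fourth-order dispersion.

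For $\gamma=0$, multidimensional systems with hinged boundary control were studied by Wen, Chai and Guo \cite{WCG}. Ammari and Bouzidi \cite{AB} found that negative values of $\gamma$ can destroy controllability. On $(0,\ell)$, with the control at one end, this happens exactly when
\[
\gamma=-\pi^2\ell^{-2}(p^2+q^2)\quad\text{for some integers }1\le p<q .
\]
These values are analogous to Rosier's critical lengths for the KdV equation \cite{Ros}. Similar sets occur for the linear Kuramoto--Sivashinsky equation, which has the same spatial operator; see \cite{CGM} for intervals and \cite{Tak,HM} for rectangles and cylinders. These works rely on separation of variables, and \cite{HM} records control by a single boundary input on general smooth domains as an open question.

We ask which domains have critical values. The relevant set is
\begin{equation}\label{crit}
\Gamma^*(\Omega,\Sigma)=\left\{-(\mu+\mu')\ :\ \begin{array}{l}\mu\ne\mu'\text{ are Dirichlet eigenvalues of $-\Delta$ having}\\ \text{eigenfunctions }\phi,\psi\text{ with }\partial_\nu\phi=\partial_\nu\psi\text{ on }\Sigma\end{array}\right\}.
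\end{equation}
For an interval and one endpoint, this is the set of \cite{AB}. For a ball it is infinite even when $\Sigma=\partial\Omega$, because all radial eigenfunctions have constant normal derivative.

We say that $\Sigma$ \emph{observes waves} if there are $T_0,C>0$ such that the finite energy solutions of $\partial_t^2w=\Delta w$, $w|_{\partial\Omega}=0$, satisfy
\begin{equation}\label{wave}
\|\nabla w(0)\|_{L^2}^2+\|\partial_tw(0)\|_{L^2}^2\le C\int_0^{T_0}\!\!\int_\Sigma|\partial_\nu w|^2 .
\end{equation}
This holds for $\Sigma=\partial\Omega$ \cite{Lions}, and under the geometric control condition of \cite{BLR}. Our first result shows that the one-dimensional obstruction is usually absent when $d\ge2$.

\begin{theorem}\label{pos}
{\bf(a)} Assume that $\Sigma$ observes waves, and let $T>0$. Then System \eqref{sys} is exactly controllable in time $T$ if and only if $\gamma\notin\Gamma^*(\Omega,\Sigma)$.\\
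{\bf(b)} If $\partial\Omega$ is nowhere real-analytic on some nonempty open subset of $\Sigma$, then $\Gamma^*(\Omega,\Sigma)=\emptyset$. For a dense $G_\delta$ set of smooth domains, $\Gamma^*(\Omega,\Sigma)=\emptyset$ for every $\Sigma$.\\
{\bf(c)} If $\Omega\subset\R^2$ is a non-circular ellipse, then $\Gamma^*(\Omega,\Sigma)=\emptyset$ for every $\Sigma$.
\end{theorem}

Here nearby domains are described as normal graphs, with the $C^\infty$ topology. Theorem \ref{pos} suggests that control on the whole boundary of a convex domain can only fail on a ball. Our main result shows that this is false.

\begin{theorem}\label{neg}
{\bf(a)} Let $0<\varepsilon<1$. For every sufficiently large integer $N$ there is a bounded strictly convex domain $\Omega_N\subset\R^2$ with real-analytic boundary, invariant under the rotation of angle $\pi/N$, whose curvature is non-constant with values in $(1-\varepsilon,1+\varepsilon)$, and such that
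\[
\Gamma^*(\Omega_N,\partial\Omega_N)\neq\emptyset .
\]
{\bf(b)} For $d\in\{4,6,8,10,14\}$ there is a bounded strictly convex domain $\Omega\subset\R^d$ with real-analytic boundary, not a ball, such that $\Gamma^*(\Omega,\partial\Omega)\ne\emptyset$.\\
{\bf(c)} On each of these domains there are $\gamma<0$ and $u\in H^1_0\setminus\{0\}$ such that $|\langle y(t),u\rangle|$ is constant along every solution of \eqref{sys} with $\Sigma=\partial\Omega$, whatever the control. The system is thus neither exactly nor approximately controllable in any time.
\end{theorem}

We do not decide whether convex examples other than balls exist in the remaining dimensions, in particular for $d=3$.

In spectral terms, Theorem \ref{neg} gives two Dirichlet eigenfunctions with different eigenvalues and identical Cauchy data on the whole boundary. Proportionality of two normal derivatives also arises as the optimality condition for a ratio of simple eigenvalues; see Levitin and Yagudin \cite{LY}.

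The closest constructions concern the conjectures of Schiffer and Berenstein, in which one eigenfunction has constant Cauchy data. Planar counterexamples to Schiffer's conjecture were obtained by Colbrook and Stepaniants \cite{CS}, using a conformal map and a computer-assisted proof, and by Cao-Labora and de Dios Pont \cite{CD}, using bifurcation with a high order of symmetry. Convex counterexamples are given in \cite{Guo,GHHL} and, in every dimension, in \cite{All}. These results involve one frequency on each domain, whereas \eqref{crit} requires two frequencies and leaves the common boundary datum unknown.

We borrow from these works the conformal parametrization, the use of near coincidences between Bessel functions of large order, and the passage to rank two Lie algebras \cite{Guo}. The mechanism particular to our problem is as follows. We start from two \emph{non-radial} modes $J_N(ar)\sin N\vartheta$ and $J_N(br)\sin N\vartheta$, for which the bifurcation equation in the mode $\sin3N\vartheta$ has a nonzero quadratic term. The larger frequency $b$ creates the resonance, and the smaller frequency $a$ tunes it to precision $1/N$. The boundary then moves by an amount of order $1/b^2$, which preserves convexity if $b/N$ is large.

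Section 2 studies the set \eqref{crit}. Section 3 derives the observability inequality by standard arguments. Section 4, the main part of the paper, constructs the domains $\Omega_N$. Both theorems are deduced in Section 5.

\section{Spectral analysis}
Let $A=-\Delta$ with Dirichlet conditions, and let $\A=A^2+\gamma A$. By unique continuation, the normal derivative of an eigenfunction of $A$ cannot vanish on a nonempty open subset of $\partial\Omega$. In particular, the eigenfunctions in \eqref{crit} may be taken real.

\begin{lemma}\label{eig}
The operator $\A$ has an eigenfunction $u$ with $\partial_\nu u=0$ on $\Sigma$ if and only if $\gamma\in\Gamma^*(\Omega,\Sigma)$.
\end{lemma}
\begin{proof}
For $\mu\neq\mu'$, the equality $\mu^2+\gamma\mu=\mu'^2+\gamma\mu'$ means that $\gamma=-(\mu+\mu')$. An eigenspace of $\A$ is therefore an eigenspace of $A$, or the sum of two of them with $\mu+\mu'=-\gamma$. By unique continuation, $\partial_\nu u|_\Sigma=0$ occurs precisely when $u=\psi-\phi$ with $\phi,\psi$ as in \eqref{crit}.
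\end{proof}

The next proof uses the hodograph method of Kinderlehrer, Nirenberg and Spruck \cite{KNS}.

\begin{proposition}\label{ana}
If $\Gamma^*(\Omega,\Sigma)\ne\emptyset$, then $\partial\Omega$ is real-analytic on a dense open subset of $\Sigma$.
\end{proposition}
\begin{proof}
Take real $\phi,\psi$ as in \eqref{crit}. It suffices to prove analyticity near a point $x_0\in\Sigma$ where $\nabla\phi\ne0$. We may assume that $\nabla\phi(x_0)=e_d$ is the inner normal. The function $u=(\psi-\phi)/(\mu-\mu')$ satisfies
\[
\Delta u+\mu'u=\phi\ \text{ in }\Omega,\qquad u=0,\quad\nabla u=0\ \text{ on }\Sigma .
\]
On $\Sigma$ we obtain successively $D^2u=(\Delta u)\,\nu\otimes\nu=0$ and $D^3u=(\partial_\nu\phi)\,\nu\otimes\nu\otimes\nu$. Hence $U=\partial_d^2u$ solves
\[
\Delta U+\mu'U=\partial_d^2\phi\ \text{ in }\Omega,\qquad U=0,\quad\partial_dU=\frac{(\partial_d\phi)^3}{|\nabla\phi|^2}\ \text{ on $\Sigma$ near }x_0 .
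\]
Use the coordinates $\eta=(x',\phi(x))$, and write $x_d=h(\eta)$ and $U(x)=W(\eta)$. The equations for $\phi$ and $U$ become a second-order system for $(h,W)$ in $\{\eta_d>0\}$, analytic in all its arguments. The boundary conditions become
\[
W=0,\qquad\partial_dW=(1+|\nabla'h|^2)^{-1}\qquad\text{on }\{\eta_d=0\}.
\]
At the image of $x_0$ we have $\nabla h=\nabla W=e_d$. The principal part of the linearized problem at this point is
\[
\Delta\dot h=0,\qquad\Delta\dot W-\Delta\dot h+\partial_d^2\dot h=0,\qquad\dot W=\partial_d\dot W=0\ \text{ on }\{\eta_d=0\}.
\]
This system is triangular and properly elliptic. To check the complementing condition, consider a decaying solution with tangential frequency $\xi\ne0$. Then $\dot h=ce^{-|\xi|\eta_d}$ and
\[
\dot W''-|\xi|^2\dot W=-c|\xi|^2e^{-|\xi|\eta_d}.
\]
Multiplying by $e^{-|\xi|\eta_d}$ and integrating over $(0,\infty)$ gives $c=0$, and then $\dot W=0$.

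Smooth solutions of an analytic elliptic system with analytic complementing boundary conditions are analytic up to a flat boundary \cite{Mor}; see also \cite{KNS}. The graph $x_d=h(x',0)$ is therefore analytic.
\end{proof}

Boulard \cite{Bou} also passes from boundary analyticity to a genericity statement, for a different spectral question.

\begin{corollary}\label{gen}
For a dense $G_\delta$ set of smooth domains, $\Gamma^*(\Omega,\Sigma)=\emptyset$ for every $\Sigma$.
\end{corollary}
\begin{proof}
We show that the nowhere analytic boundaries form a dense $G_\delta$. Fix a coordinate direction, a closed rational ball in $\R^{d-1}$ and an integer $M$. Consider the boundaries containing the graph over this ball of a function $h$ with $|\partial^\alpha h|\le M^{|\alpha|+1}\alpha!$ for all $\alpha$. They form a closed set, by Ascoli's theorem. The countable union of these sets consists exactly of the boundaries which are analytic somewhere. For density, approximate a given boundary by an analytic one. Then take the normal graph over the latter of a small multiple of a smooth nowhere analytic function.
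\end{proof}

\begin{proposition}\label{ell}
If $\Omega$ is a non-circular ellipse, then $\Gamma^*(\Omega,\Sigma)=\emptyset$.
\end{proposition}
\begin{proof}
Use elliptic coordinates $x_1+ix_2=L\cosh(\varrho+i\vartheta)$, $L>0$. By separation of variables, the boundary value $g(\vartheta)$ of $\partial_\varrho\phi$, for an eigenfunction with eigenvalue $c^2$, is a finite combination of the Mathieu functions $\mathrm{ce}_n$, $\mathrm{se}_n$ of parameter $c^2L^2/4$. By their classical integral equations \cite[\S28.10]{DLMF}, these are respectively constant multiples of
\[
\int_0^\pi e^{icL\cos\vartheta\cos\omega}\mathrm{ce}_n(\omega)\,d\omega,\qquad
\sin\vartheta\int_0^\pi e^{icL\cos\vartheta\cos\omega}\mathrm{se}_n(\omega)\sin\omega\,d\omega .
\]
Thus $g(\vartheta)=\widehat{g_1}(\cos\vartheta)+\sin\vartheta\,\widehat{g_2}(\cos\vartheta)$, where $g_1,g_2\in L^1(\R)$ are supported in $[-cL,cL]$ and analytic in its interior. The function $g$ determines $g_1$ and $g_2$, because their Fourier transforms are entire.

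Suppose that eigenfunctions with frequencies $a<b$ have the same $g$ on an arc, and hence everywhere. Then $g_1,g_2$ are analytic on $(-bL,bL)$ and vanish on $(aL,bL)$. So $g=0$, which is impossible.
\end{proof}

\section{Observability of the adjoint system}
In this section $\|\cdot\|$ is the norm of $H^1_0(\Omega)$, $|\cdot|$ is that of $L^2(\Sigma)$, and $\mathcal Cz=\partial_\nu z|_\Sigma$. We combine the resolvent method of \cite{BZ,Mil} with the compactness argument of \cite{BLR}.

\begin{proposition}\label{obs}
For every $T>0$ there is $C_T$ such that
\begin{equation}\label{adm}
\int_0^T|\mathcal Ce^{it\A}z_0|^2dt\le C_T\|z_0\|^2,\qquad z_0\in H^1_0(\Omega).
\end{equation}
If $\Sigma$ observes waves and $\gamma\notin\Gamma^*(\Omega,\Sigma)$, then also
\begin{equation}\label{inv}
\|z_0\|^2\le C_T\int_0^T|\mathcal Ce^{it\A}z_0|^2dt .
\end{equation}
\end{proposition}
\begin{proof}
For \eqref{adm} we may take $\Sigma=\partial\Omega$, so we assume \eqref{wave} throughout. We compute with finite sums of eigenfunctions and extend by density. The inequality opposite to \eqref{wave} always holds \cite{Lions}, so $\int_0^{T_0}|\mathcal Ce^{it\sqrt A}z|^2dt$ is comparable to $\|z\|^2$. Integrating the derivative of $\mathcal Ce^{it(\sqrt A-k)}z$ gives
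\[
|\mathcal Cz-\mathcal Ce^{it(\sqrt A-k)}z|\le C\|(\sqrt A-k)z\|,\qquad0\le t\le T_0,\ k\in\R .
\]
Consequently, with $M$ independent of $k$,
\begin{equation}\label{res}
\begin{aligned}
\|z\|^2&\le M\big(\|(\sqrt A-k)z\|^2+|\mathcal Cz|^2\big),\\
|\mathcal Cz|^2&\le M\big(\|(\sqrt A-k)z\|^2+\|z\|^2\big).
\end{aligned}
\end{equation}
Let $p(k)=k^4+\gamma k^2$, and take $K$ so large that $p'\ge K^3$ on $[K,\infty)$. Let $H_K$ be the spectral subspace on which $\sqrt A\ge K$. Given $\tau\in\R$, choose $k\ge K$ with $p(k)=\max(\tau,p(K))$. Then
\[
\|(\sqrt A-k)z\|\le K^{-3}\|(\A-\tau)z\|,\qquad z\in H_K.
\]
Apply \eqref{res} to the time Fourier transform of $\chi(t)e^{it\A}z_0$, where $z_0\in H_K$ and $\chi\in C_c^\infty(\R)$ has $L^2$ norm one. With $I=\int|\chi|^2|\mathcal Ce^{it\A}z_0|^2dt$, Plancherel's theorem yields
\[
\big(1-MK^{-6}\|\chi'\|_{L^2}^2\big)\|z_0\|^2\le MI,\qquad I\le M\big(1+K^{-6}\|\chi'\|_{L^2}^2\big)\|z_0\|^2 .
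\]
Since $H_K$ has finite codimension, the second inequality gives \eqref{adm}. The first, with $\chi$ supported in $(0,T)$ and $K$ large, gives for every $T>0$
\begin{equation}\label{weak}
\|z_0\|^2\le C_T\int_0^T|\mathcal Ce^{it\A}z_0|^2dt+C_T\|z_0\|_{L^2}^2,\qquad z_0\in H^1_0(\Omega).
\end{equation}

Let $\mathcal N_T$ be the space of data whose observation vanishes on $(0,T)$. These spaces are finite-dimensional by \eqref{weak}, and they decrease with $T$. Hence $\mathcal N_{T_1}=\mathcal N_{T_2}$ for some $0<T_1<T_2\le T$. This space is invariant under $e^{is\A}$ for $0\le s\le T_2-T_1$, and so under the whole group. If it were nonzero, it would contain an eigenfunction of $\A$, contrary to Lemma \ref{eig}. Thus $\mathcal N_T=\{0\}$, and the compactness of $H^1_0\subset L^2$ allows us to remove the last term of \eqref{weak}.
\end{proof}

\section{Construction of convex domains with a critical parameter}
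Throughout this section $k$ is an odd positive integer. We fix a non-integer $\beta>5$ such that the numbers
\[
\omega_k=\sqrt{1-k^2/\beta^2},\qquad k<\beta,
\]
are linearly independent over $\mathbb Q$. This excludes only countably many $\beta$, since the analytic functions $\sqrt{\beta^2-k^2}$ have distinct branch points and are linearly independent. The integer $N$ is large. \emph{All constants may depend on $\beta$, but not on $N$ or $k$.}

\begin{theorem}\label{con}
For all large $N$ there is a conformal map $F$, defined near the closed unit disc $\overline{\mathbb D}$ and commuting with $z\mapsto\bar z$ and $z\mapsto e^{i\pi/N}z$, with the following properties.\\
{\bf(a)} The domain $F(\mathbb D)$ has two Dirichlet eigenfunctions with different eigenvalues and the same normal derivative on the whole boundary. Both are odd across each line $\arg z\in(\pi/N)\mathbb Z$.\\
{\bf(b)} The curvature of the boundary at $F(e^{i\vartheta})$ is, uniformly in $\vartheta$,
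\begin{equation}\label{curv}
1-\frac{16D_N}{\beta^2-4}\cos2N\vartheta+o(1),\qquad\text{where }1\le D_N\le5 .
\end{equation}
\end{theorem}

\subsection{Choice of the two frequencies}
For $k\ge3$ and $c>0$ with $J_{kN}(c)\ne0$, set
\[
j_k^c(t)=\frac{J_{kN}(ce^{-t/N})}{J_{kN}(c)},\qquad r_k(c)=(j_k^c)'(0)=-\frac{cJ_{kN}'(c)}{NJ_{kN}(c)} .
\]
When $J_N(c)=0$, let $j_1^c$ be the multiple of $J_N(ce^{-t/N})$ with $(j_1^c)'(0)=1$. In this section $t$ is a logarithmic radial variable. With
\[
q_\sigma(t)=(c/N)^2e^{-2(t-\sigma)/N},
\]
Bessel's equation reads
\begin{equation}\label{ode}
j''+(q_0-k^2)j=0 .
\end{equation}
The solutions of \eqref{ode} with at most linear growth as $t\to+\infty$ are the multiples of $j_k^c$. We recall that $J_m$ is positive and increasing on $(0,m]$.

\begin{lemma}\label{freq}
For all large $N$ there are zeros $a<b$ of $J_N$ such that $a/N\to2$, $b/N\to\beta$, the numbers $r_k(b)$ with $3\le k<\beta$ are defined and bounded, and $d_k=r_k(b)-r_k(a)$ satisfies
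\begin{equation}\label{dk}
1\le Nd_3\le5,\qquad d_k\ge1/k\quad\text{for }k\ge5 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $c/N\to\alpha>0$, with $k$ fixed. If $\alpha<k$, then $0<j_k^c\le1$ on $[0,\infty)$. By \eqref{ode}, $j_k^c$ converges in $C^1_{\rm loc}$ to the bounded solution of $j''=(k^2-\alpha^2)j$ with $j(0)=1$. So
\begin{equation}\label{evan}
r_k(c)\to-\sqrt{k^2-\alpha^2}.
\end{equation}
If $\alpha>k$, Bessel's equation in the variable $\tau$ tends to $w''+(1-k^2/\alpha^2)w=0$. Hence, for suitable constants $C_{k,N}\neq0$ and $\vartheta_{k,N}$,
\begin{equation}\label{osc}
C_{k,N}J_{kN}(c+\tau)=\sin\big(\tau\sqrt{1-k^2/\alpha^2}+\vartheta_{k,N}\big)+o(1)\quad\text{in }C^1_{\rm loc}(\R).
\end{equation}

\emph{Choice of $b$.} Define target phases by $p_1=0$, $\beta\omega_3\cot p_3=\sqrt5$, and $p_k=\pi/2$ for $5\le k<\beta$. Let $\delta>0$. By Kronecker's theorem there is $L$ such that, whatever the initial phases, some $\tau\in[0,L]$ brings all the $\omega_k\tau+\vartheta_{k,N}$ within $\delta$ of $p_k$ modulo $2\pi$. Use \eqref{osc} with $c=\beta N$. For large $N$, a change of $\tau$ by $O(\delta)$ makes $b=\beta N+\tau$ an exact zero of $J_N$. Letting $\delta\to0$ slowly enough as $N\to\infty$, we obtain $b/N\to\beta$ and
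\[
r_3(b)\to-\sqrt5,\qquad r_k(b)\to0\quad(5\le k<\beta).
\]

\emph{Choice of $a$.} Let $\zeta_{m,n}>m$ be the positive zeros of $J_m$. The expansion
\[
\frac{cJ_m'(c)}{J_m(c)}=m-2\sum_{n\ge1}\frac{c^2}{\zeta_{m,n}^2-c^2}
\]
shows that $\alpha\mapsto r_3(\alpha N)$ is convex on $(0,3)$. Its convergence to $-\sqrt{9-\alpha^2}$ therefore holds in $C^1_{\rm loc}(0,3)$. So there is $c_N$ with $r_3(c_N)=r_3(b)$ and $c_N/N\to2$, and
\[
N\big(r_3(b)-r_3(c_N-\tau)\big)=2\tau/\sqrt5+o(1)\in[1,5]\qquad\text{for }\tfrac32\le\tau\le\tfrac{11}2 .
\]
This interval has length $4>2\pi/\sqrt3$. By \eqref{osc} with $k=1$ and $\alpha=2$, it contains a $\tau$ for which $a=c_N-\tau$ is a zero of $J_N$.

\emph{The other modes.} For $5\le k<\beta$, \eqref{evan} gives $d_k\to\sqrt{k^2-4}>1$. For $k>\beta$ and $c\in\{a,b\}$ we have $(j_k^c)''\le k^2j_k^c$, so $j_k^c\ge e^{-kt}$ by the maximum principle. Put
\[
B=(b^2-a^2)/N^2,\qquad\text{so that }B\to\beta^2-4>21 .
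\]
Integrating the derivative of the Wronskian of $j_k^a$ and $j_k^b$, we find
\[
d_k=B\int_0^\infty e^{-2t/N}j_k^aj_k^b\,dt\ge\frac B{2k+2}\ge\frac1k .\qedhere
\]
\end{proof}

\subsection{Uniform estimates for the radial equations}
From now on $c\in\{a,b\}$, and we omit the index $c$ when possible. Let $E_0$ be the Banach space of functions $u(t)=tv(t)$, with $v$ bounded and continuous on $[0,\infty)$, normed by $[u]=\sup|v|$. Note that $|u'(0)|\le[u]$. Fix a real function $\rho\in C_c^\infty([0,1))$ equal to $1$ near $0$.

\begin{lemma}\label{green}
There are $\sigma_0,C>0$ and linear operators $G_{k,\sigma}$, defined for complex $|\sigma|<\sigma_0$, with the following property. If $e^{2t}f\in E_0$, then $u=G_{k,\sigma}f$ solves
\[
u''+(q_\sigma-k^2)u=f,\qquad u(0)=0\ \text{ if }k\ge3,\qquad u'(0)=0\ \text{ if }k=1,
\]
and
\begin{equation}\label{gest}
|u(0)|+[u-u(0)\rho]\le Ck^{-2}[e^{2t}f].
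\end{equation}
These operators are holomorphic in $\sigma$ for the norms in \eqref{gest}, and real for real $\sigma$. Moreover $|j_1(t-\sigma)|\le C(2+t)$ for $t\ge0$, and $|j_1'(-\sigma)|\ge\frac12$.
\end{lemma}
\begin{proof}
\emph{The case $k>c/N$.} Here $k^2-q_0\ge k^2-(c/N)^2\ge k^2/C$. For $\sigma=0$ and $f\in E_0$, the functions $\pm Ck^{-2}[f]\,t$ are barriers. Solving the Dirichlet problem on $[0,n]$ and letting $n\to\infty$ gives an operator $G_{k,0}$ of norm at most $Ck^{-2}$ on $E_0$. Since $\sup|q_\sigma-q_0|\le C/N$, a Neumann series gives $G_{k,\sigma}$.

\emph{The case $k<c/N$.} There are boundedly many such $k$. By Lemma \ref{freq}, the Cauchy data of $j=j_k$ at $0$ are bounded, and one of them equals $1$. Choose a real solution $\tilde j$ of \eqref{ode} with bounded Cauchy data and $j'\tilde j-\tilde j'j=1$. Define $t_*>0$ by $q_0(t_*)=k^2$.

For a real solution $w$ of \eqref{ode}, the quantity $w'^2+(q_0-k^2)w^2$ is nonincreasing. Hence $j'$ and $\tilde j'$ are bounded on $[0,t_*]$, and $|j|+|\tilde j|\le C(2+t)$ on $[-1,t_*]$. On $[t_*,\infty)$ the function $|j|$ is positive and decreasing, so $|j|\le C(2+t)$ there as well. Since $(\tilde j/j)'=-j^{-2}$, we also have
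\[
|\tilde j(t)j(t)|\le|\tilde j(t_*)j(t_*)|+t-t_*\qquad(t\ge t_*).
\]
Together these bounds give
\begin{equation}\label{ker}
|\tilde j(t_1)j(t_2)|\le C(2+t_1)(2+t_2),\qquad-1\le t_1\le t_2 .
\end{equation}

The coefficient $q_0$ is entire, and uniformly bounded on $\{\re t\ge-1\}$. Let $t\ge0$. By Gronwall's lemma, a solution of \eqref{ode} is bounded on the complex disc of centre $t$ and radius $1$ by $C$ times its supremum on $[t-1,t]$. The same holds with $[t,t+1]$. Therefore the bound on $j$, and \eqref{ker} for $t_1\ge0$, persist when the arguments are shifted by $-\sigma$, $|\sigma|\le1$. It follows that
\[
v(t)=j(t-\sigma)\int_0^t\tilde j(\tau-\sigma)f(\tau)\,d\tau+\tilde j(t-\sigma)\int_t^\infty j(\tau-\sigma)f(\tau)\,d\tau
\]
solves the equation and satisfies $|v(t)|\le C(2+t)[e^{2t}f]$. The equation then bounds $v$ in $C^2([0,1])$.

For small $\sigma_0$ we have $|j_k(-\sigma)|\ge\frac12$ if $k\ge3$, and $|j_1'(-\sigma)|\ge\frac12$. Subtracting from $v$ the appropriate multiple of $j(t-\sigma)$ gives the boundary condition and \eqref{gest}. The resulting operators are uniformly bounded and pointwise holomorphic in $\sigma$, hence holomorphic.
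\end{proof}

\subsection{Reduction to one equation}
Let $X$ and $Y$ be the spaces of complex sequences $x=(x_k)_{k\ge3}$ with norms
\[
\|x\|_X=\sum2^kk|x_k|,\qquad\|x\|_Y=\sum2^kk^2|x_k| .
\]
For $x\in X$ set $x_1=-\sum_{k\ge3}x_k$ and
\[
\xi_n=2\sum_{k>2n}x_k,\qquad\Xi(z)=\sum_{n\ge1}\xi_nz^{2nN},\qquad F(z)=z\Big(1+\frac{\Xi(z)}N\Big).
\]
Then $\sum4^nn|\xi_n|\le C\|x\|_X$, so $F$ is holomorphic near $\overline{\mathbb D}$, and
\begin{equation}\label{H}
F'=1+H,\qquad H=\sum_{n\ge1}(2n+1/N)\,\xi_nz^{2nN}.
\end{equation}
For small $x$ we have $|H|<1$ on a disc slightly larger than $\mathbb D$, so $F$ is univalent there. We use the coordinates $z=e^{(-t+i\theta)/N}$. The $\xi_n$ were chosen so that, for real $x$,
\begin{equation}\label{diag}
\re\Xi\big|_{t=0}\,\sin\theta=\sum_{k\ge1}x_k\sin k\theta .
\end{equation}
For real $x$ and $\sigma$, the Helmholtz equation on $F(\mathbb D)$ with frequency $ce^{\sigma/N}$ pulls back to
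\begin{equation}\label{pde}
\partial_t^2\phi+\partial_\theta^2\phi+q_\sigma(1+V)\phi=0,\qquad V=H+H^*+HH^*,
\end{equation}
where $H^*(t,\theta)=H(t,-\theta)$. This formula defines $V$ for complex $x$ too. It is even in $\theta$, and for $\|x\|_X\le1$,
\[
V=\sum_{l\in2\mathbb Z}V_l(t)e^{il\theta},\qquad\sum_l2^{|l|}\sup_{t\ge0}e^{2t}|V_l(t)|\le C\|x\|_X .
\]
Let $E$ be the space of series $\phi=\sum_{k\ge1}\phi_k(t)\sin k\theta$ with $\|\phi\|_E=\sum2^k[\phi_k]<\infty$. The product $q_\sigma V\phi$ is again a sine series with odd indices, and
\begin{equation}\label{prod}
\sum_k2^k\big[e^{2t}(q_\sigma V\phi)_k\big]\le C\|x\|_X\|\phi\|_E .
\end{equation}
Let $G_\sigma$ act as $G_{k,\sigma}$ on the $k$-th mode. Consider the following equation for $\phi\in E$:
\begin{equation}\label{fix}
\begin{gathered}
\phi=\tilde\phi-m\,\rho(t)\sin\theta,\qquad\text{where}\\
\tilde\phi=\frac{j_1(t-\sigma)}{j_1'(-\sigma)}\sin\theta-G_\sigma(q_\sigma V\phi),\qquad m=\tilde\phi_1(0).
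\end{gathered}
\end{equation}
By \eqref{gest} and \eqref{prod}, it is solved by a Neumann series for $(\sigma,x)$ in a ball of $\C\times X$ independent of $N$. The solution $\phi^c(\sigma,x)\in E$ and the number $m^c(\sigma,x)$ are holomorphic and uniformly bounded there. Thanks to the factor $k^{-2}$ in \eqref{gest}, so is the sequence of Neumann coefficients
\[
g^c(\sigma,x)=\big((\phi^c_k)'(0)\big)_{k\ge3}\in Y .
\]
We always have $(\phi_1^c)'(0)=1$, and $\phi^c(0,0)=j_1^c(t)\sin\theta$.

Suppose that $(\sigma,x)$ is real and $m^c=0$. Then $\phi^c$ solves \eqref{pde}, is $C^2$ up to $t=0$, and vanishes there. As a function of $z$ it is $O(|\log|z||)$, so it satisfies its equation in $\mathbb D$ up to a multiple of the Dirac mass at $0$. This multiple is zero because $\phi^c$ is odd under $z\mapsto\bar z$. Thus
\begin{equation}\label{true}
\phi^c\circ F^{-1}\text{ is a Dirichlet eigenfunction of }F(\mathbb D)\text{ with eigenvalue }c^2e^{2\sigma/N}.
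\end{equation}
We therefore look for a nontrivial real zero of
\[
\mathcal F(\sigma_a,\sigma_b,x)=\big(m^a(\sigma_a,x),\ m^b(\sigma_b,x),\ g^b(\sigma_b,x)-g^a(\sigma_a,x)\big)\in\C^2\times Y .
\]

\begin{lemma}\label{lin}
One has $\mathcal F(0)=0$ and
\[
D\mathcal F(0)(\sigma_a,\sigma_b,x)=\big(-\sigma_a-x_1,\ -\sigma_b-x_1,\ (d_kx_k)_{k\ge3}\big).
\]
\end{lemma}
\begin{proof}
The first claim is clear. For the second it suffices to consider real directions. Define $\tilde t,\tilde\theta$ by $e^{\sigma/N}F(z)=e^{(-\tilde t+i\tilde\theta)/N}$, that is,
\begin{equation}\label{coord}
-\tilde t+i\tilde\theta=-t+i\theta+\sigma+N\log(1+\Xi/N).
\end{equation}
Each function $j_k(\tilde t)\sin k\tilde\theta$ is the pull-back of an entire solution of the Helmholtz equation, so it solves \eqref{pde} exactly. For $k=1$, its derivative at the origin in the direction $(\sigma,x)$ is
\[
\Phi=-(\sigma+\re\Xi)\,j_1'(t)\sin\theta+(\im\Xi)\,j_1(t)\cos\theta .
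\]
By \eqref{fix}, the derivative $\dot\phi$ of $\tilde\phi$ solves the same linearized equation as $\Phi$. The modes of both grow at most linearly. Hence $\dot\phi_k=\Phi_k+A_kj_k$ for some constants $A_k$.

Since $j_1(0)=0$, \eqref{diag} gives $\dot m=\Phi_1(0)=-\sigma-x_1$. For $k\ge3$ we have $\dot\phi_k(0)=0$ and $\Phi_k(0)=-x_k$. So $A_k=x_k$ and
\[
\dot\phi_k'(0)=\Phi_k'(0)+r_k(c)x_k .
\]
Finally $j_1''(0)=0$, so that
\[
\partial_t\Phi=-(\partial_t\re\Xi)\sin\theta+(\im\Xi)\cos\theta\qquad\text{at }t=0 .
\]
This depends on neither $c$ nor $\sigma$, and it cancels in $g^b-g^a$.
\end{proof}

We now treat $s=x_3$ as a parameter and set aside the component $k=3$ of $\mathcal F$. By Lemma \ref{lin} and \eqref{dk}, the derivative of the remaining components with respect to $(\sigma_a,\sigma_b,(x_k)_{k\ge5})$ is triangular and has a uniformly bounded inverse. Cauchy's inequalities bound the second derivatives of $\mathcal F$ uniformly on a fixed ball.

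The implicit function theorem thus gives $s_0>0$, \emph{independent of $N$}, and a solution of these equations for $|s|<s_0$. It is holomorphic in $s$, real for real $s$, and satisfies
\begin{equation}\label{branch}
\sigma_a=s+O(s^2),\qquad\sigma_b=s+O(s^2),\qquad\|(x_k)_{k\ge5}\|_X=O(s^2).
\end{equation}
For real $s$, \eqref{true} holds for both frequencies, and at $t=0$
\begin{equation}\label{defect}
\partial_t\phi^a=\sin\theta+O(s),\qquad\partial_t\phi^b-\partial_t\phi^a=\Lambda(s)\sin3\theta ,
\end{equation}
where $\Lambda$ is real and continuous.

\subsection{The bifurcation equation}
\begin{lemma}\label{bif}
For small real $s$, uniformly in $N$,
\[
(1+O(s))\,\Lambda(s)=s\Big(d_3+\frac B2\,s+O(s^2+d_3|s|)\Big).
\]
\end{lemma}
\begin{proof}
Let $\tilde t_c$ and $\tilde\theta$ be given by \eqref{coord} with $\sigma=\sigma_c$, and put $e_c=j_3^c(\tilde t_c)\sin3\tilde\theta$. This function is smooth on $\overline{\mathbb D}$ and solves the same equation as $\phi^c$. All the quantities below are evaluated at $t=0$, and all integrals are over $0<\theta<2\pi$. Green's formula gives $\int e_c\,\partial_t\phi^c=0$ for $c=a,b$. By \eqref{defect},
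\begin{equation}\label{gr}
\Lambda(s)\int e_b\sin3\theta=-\int(e_b-e_a)\,\partial_t\phi^a .
\end{equation}
Put $\chi=1+2\cos2\theta=\sin3\theta/\sin\theta$. From \eqref{branch} we get $\Xi=2se^{2i\theta}+O(s^2)$, and hence
\[
\tilde t_a=-s\chi+O(s^2),\qquad\tilde t_b-\tilde t_a=\sigma_a-\sigma_b=O(s^2),\qquad\tilde\theta=\theta+O(s).
\]
In particular, the integral on the left of \eqref{gr} is $\pi+O(s)$.

The functions $j_3^a$ and $j_3^b$ are uniformly bounded in $C^3([-1,1])$. By \eqref{ode},
\[
j_3^b(t)-j_3^a(t)=d_3t-\frac B2t^2+O(|t|^3).
\]
Therefore
\[
j_3^b(\tilde t_b)-j_3^a(\tilde t_a)=r_3(b)(\sigma_a-\sigma_b)-d_3s\chi-\frac B2s^2\chi^2+O(|s|^3+d_3s^2).
\]
In \eqref{gr} this is integrated against $\partial_t\phi^a\,\sin3\tilde\theta=\sin\theta\sin3\theta+O(s)$. The first term is independent of $\theta$ and of size $O(s^2)$. Since $\int\sin\theta\sin3\theta=0$, it contributes $O(|s|^3)$. The lemma now follows from
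\[
\int\chi\sin\theta\sin3\theta=\int\sin^23\theta=\pi,\qquad
\int\chi^2\sin\theta\sin3\theta=\int\chi\sin^23\theta=\pi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{con}]
Recall that $1\le Nd_3\le5$. For large $N$, the points $-3d_3/B$ and $-d_3/B$ lie in $(-s_0,0)$, and by Lemma \ref{bif} the function $\Lambda$ has opposite signs at them. So $\Lambda$ has a zero between them, which by the same lemma satisfies
\[
s=-2d_3/B+O(N^{-2}).
\]
For this $s$, the eigenfunctions \eqref{true} have the same normal derivative, by \eqref{defect} and conformality. Their eigenvalues are $(4+o(1))N^2$ and $(\beta^2+o(1))N^2$, so they are different. The symmetries follow from the form of the series defining $F$ and $\phi^c$. This proves (a).

The curvature of the image of the unit circle is
\[
\kappa=\frac1{|1+H|}\Big(1+\re\frac{zH'(z)}{1+H}\Big).
\]
By \eqref{H}, \eqref{branch} and the exponential weight in $X$, on $|z|=1$ we have
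\[
H=O(s),\qquad zH'(z)=8Ns\,z^{2N}+O(|s|+Ns^2).
\]
Hence $\kappa=1-16Nd_3B^{-1}\cos2N\vartheta+O(1/N)$. This is \eqref{curv} with $D_N=Nd_3$.
\end{proof}

\section{Proofs of Theorems \ref{pos} and \ref{neg}}
By \eqref{adm}, System \eqref{sys} has a unique solution $y\in C([0,T];H^{-1}(\Omega))$ in the sense of transposition. It is defined by
\begin{equation}\label{dual}
\langle y(t),z(t)\rangle=\langle y_0,z_0\rangle-i\int_0^t\!\!\int_\Sigma f\,\overline{\partial_\nu z},\qquad z(t)=e^{it\A}z_0,\quad z_0\in H^1_0(\Omega).
\end{equation}

\begin{proof}[Proof of Theorem \ref{pos}]
If $\gamma\notin\Gamma^*(\Omega,\Sigma)$, exact controllability follows from \eqref{inv} and \eqref{dual} by duality \cite{Lions}. If $\gamma\in\Gamma^*(\Omega,\Sigma)$, take for $z_0$ the eigenfunction $u$ of Lemma \ref{eig}. The boundary term in \eqref{dual} vanishes, so
\begin{equation}\label{cons}
|\langle y(t),u\rangle|=|\langle y_0,u\rangle|\qquad\text{for all $t$ and all }f .
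\end{equation}
The solutions starting from $y_0=u$ therefore stay at a positive distance from $0$. This proves (a). Part (b) follows from Proposition \ref{ana} and Corollary \ref{gen}, and (c) is Proposition \ref{ell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
{\bf(a)} Choose $\beta$ as in Section 4 with $80/(\beta^2-4)<\varepsilon$, and let $\Omega_N=F(\mathbb D)$. By \eqref{curv}, for large $N$ the curvature is non-constant and lies in $(1-\varepsilon,1+\varepsilon)$. In particular $\Omega_N$ is strictly convex. Theorem \ref{con}(a) gives an element of $\Gamma^*(\Omega_N,\partial\Omega_N)$.

{\bf(b)} Let $\mathfrak g$ be one of the compact Lie algebras
\[
\mathfrak u(2),\quad\mathfrak{so}(4),\quad\mathfrak{su}(3),\quad\mathfrak{so}(5),\quad\mathfrak g_2,
\]
with an invariant inner product and adjoint group $G$. They have rank two, $n=1,2,3,4,6$ positive roots respectively, and dimension $2n+2$. Identify a Cartan subalgebra $\mathfrak t$ with $\C$ so that the Weyl group $W$ is generated by the reflections in the lines $\arg z\in(\pi/n)\mathbb Z$. The product of the positive roots is then proportional to $\varpi=\im z^n$. We use three classical facts.
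\begin{itemize}
\item Every $G$-orbit meets $\mathfrak t$ orthogonally, in one $W$-orbit. Smooth, respectively polynomial, $W$-invariant functions on $\mathfrak t$ extend to smooth, respectively polynomial, $G$-invariant functions on $\mathfrak g$ (see \cite{Dad}).
\item For smooth invariant $v$, one has $\varpi\,(\Delta_{\mathfrak g}v)|_{\mathfrak t}=\Delta_{\mathfrak t}(\varpi\,v|_{\mathfrak t})$ \cite{HC}.
\item The orthogonal projection on $\mathfrak t$ of the orbit of $z\in\mathfrak t$ is the convex hull of $Wz$ \cite{Kos}.
\end{itemize}
Take $N$ a large multiple of $n$, so that $\Omega_N$ is $W$-invariant, and set $\Omega=G\cdot\Omega_N$. By the third fact, $\Omega$ is the set of $Z\in\mathfrak g$ such that the projection of $gZ$ lies in $\Omega_N$ for every $g\in G$. Hence it is convex.

The polar equation of $\partial\Omega_N$ is analytic, even and $2\pi/n$-periodic. It can thus be written $r=P(\cos n\vartheta)$ with $P$ analytic on $[-1,1]$. If $I$ is the invariant polynomial extending $\re z^n$, then $\partial\Omega$ is the analytic radial graph $|Z|=P(I(Z/|Z|))$. A compact analytic hypersurface contains no segment, so $\Omega$ is strictly convex. It is not a ball, since $\Omega\cap\mathfrak t=\Omega_N$.

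The eigenfunctions $\phi,\psi$ of Theorem \ref{con} extend analytically across $\partial\Omega_N$ and are odd under the reflections of $W$. So $\phi/\varpi$ and $\psi/\varpi$ are smooth and $W$-invariant near $\overline{\Omega_N}$. By the first two facts, their invariant extensions are Dirichlet eigenfunctions of $\Omega$, with the same two eigenvalues. The gradient of their difference vanishes at the points of $\partial\Omega_N$ where $\varpi\neq0$. By invariance and continuity, it vanishes on all of $\partial\Omega$.

{\bf(c)} This follows from Lemma \ref{eig} and \eqref{cons}.
\end{proof}

\end{document}
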